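# A Short Proof of Spectral Block Recovery in Simple Tiling Models of 0–1 Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gionis, Mannila, and Seppänen stated that recursive spectral ordering recovers the block structure of a 0–1 matrix drawn from a simple tiling model. In such a model every block holds a constant fraction of the rows, and expected similarity is higher within blocks than between them by a constant margin. We give an elementary proof that needs no eigengap and no matrix perturbation theorem. For $m$ rows and $n$ columns, all row blocks become consecutive with probability at least $1-m^2e^{-cn}$, and likewise for the columns. This holds for any number of blocks if the test that stops the recursion is relaxed or omitted, and for up to four blocks with the original test. The restriction is necessary: with the original test and arbitrary tie-breaking, the statement is false for five blocks.

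## 1 Introduction

A useful way to summarize 0–1 data is to list rectangles in which the ones are unusually dense or sparse. Gionis, Mannila, and Seppänen [8] call a rectangle together with its density a *tile*. Tiles are much easier to search for when their rows and columns are consecutive. The method of [8] therefore begins by reordering the data, using Fiedler vectors of similarity matrices.

The main theorem of [8] justifies this step: for data from a simple tiling model, the spectral algorithm finds a correct ordering with high probability. The proof is deferred there to a full version, and we are not aware of a published one. The supporting lemma is stated for two blocks of rows. Its extension to more blocks, by recursion, is left as a conjecture.

The usual way to prove such a result is to compute the Fiedler vector of the expected matrix, establish an eigengap, apply the Davis–Kahan theorem, and then strengthen the resulting bound to hold in every coordinate. With three or more blocks the eigengap can be zero, so the observed vector need not be close to any fixed vector.

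In this paper we avoid locating the Fiedler vector. We compare its coordinates *with each other*. Subtracting two rows of the eigenvector equation shows that the vector is nearly constant on each block. An averaging argument then shows that the split made by the algorithm cuts no block, and induction finishes the proof. The only probabilistic estimate is Hoeffding's inequality.

One correction is needed. The algorithm of [8] stops recursing when a split fails to halve the variance. We prove that this test is harmless for at most four blocks, which includes all simple models with two tiles on a background. We also give a five-block model on which the algorithm stops with two blocks tied, so the theorem cannot hold literally in general. Once the test is relaxed or omitted, the theorem holds for any number of blocks.

Section 2 defines the model. Section 3 describes the algorithm and proves the theorem, and Section 4 gives the counterexample. Earlier work is discussed in Section 5, and Section 6 concludes.

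## 2 Problem Description

The data is an $m\times n$ matrix $A$ of independent bits, with $\Pr[A(i,h)=1]=p_{ih}$. We describe everything for the rows. The columns are handled by transposing $A$.

**Tiles and blocks.** A tile consists of a set of rows, a set of columns, and a probability. A background tile covers the whole matrix, and $p_{ih}$ is the probability of the innermost tile containing $(i,h)$. Rows that meet the same tiles form a *block*. We denote the blocks by $B_1,\dots,B_k$. All we use is that $p_{ih}$ depends on $i$ only through its block.

**Similarities.** The Hamming similarity $s_{ij}$ is the fraction of columns in which rows $i$ and $j$ agree. The dot-product similarity is the fraction in which both have a 1. Either may be used. Put, respectively,

$$\mu_{ij}=\frac1n\sum_h\big(p_{ih}p_{jh}+(1-p_{ih})(1-p_{jh})\big)\qquad\text{or}\qquad \mu_{ij}=\frac1n\sum_h p_{ih}p_{jh}.$$

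Then $E[s_{ij}]=\mu_{ij}$ for $i\ne j$, and $\mu_{ij}$ depends only on the blocks of $i$ and $j$.

**Simple models.** For $\alpha,\delta\in(0,1]$, the model is *$(\alpha,\delta)$-simple* if

(i) every block has at least $\alpha m$ rows, and

(ii) $\mu_{ii}\ge\mu_{ij}+\delta$ whenever $i$ and $j$ lie in different blocks.

In [8], the expected unnormalized similarities are at least $s_1$ within blocks and at most $s_2$ between blocks, with a gap of order $n$. This implies (ii) with $\delta=(s_1-s_2)/n$.

**Correct orderings.** An ordering is *correct* if every block is consecutive in it. In the terminology of [8], it respects the block structure. Suppose that the row sets of the non-background tiles are pairwise equal or disjoint, and likewise their column sets. Then correct orderings make every tile *geometric*, that is, consecutive in both directions.

For overlapping tiles, (i) and (ii) cannot guarantee that much. Take four equal blocks and four equally wide tiles of ones on disjoint columns, with row sets $B_1\cup B_2$, $B_2\cup B_3$, $B_3\cup B_4$, $B_4\cup B_1$, and zeros elsewhere. This model is simple. If all four sets were consecutive, the two that contain the first row would be nested, which they are not.

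## 3 The Algorithm and Its Analysis

### 3.1 Spectral Ordering

For a set $U$ of at least two rows, the Laplacian $L$ acts on vectors indexed by $U$ and satisfies

$$(Lx)_i=\sum_{j\in U}s_{ij}(x_i-x_j),\qquad x^TLx=\sum_{i<j}s_{ij}(x_i-x_j)^2 .$$

A *Fiedler vector* minimizes $x^TLx/x^Tx$ over nonzero vectors with coordinate sum zero. Let $\lambda$ be the minimum. Since $L$ is symmetric and annihilates constant vectors, a Fiedler vector satisfies $Lx=\lambda x$.

For $G\subseteq U$, let $V(G)$ be the sum of the squared deviations of the coordinates $x_i$, $i\in G$, from their mean. We read "variance" in [8] in this usual two-means sense, for which the optimal groups are separated by a breakpoint, as [8] asserts.

The algorithm has a threshold $\theta\in[1/2,1]$ and starts with the set of all rows. A single row is returned as it is. A larger set $U$ is ordered as follows.

1. Compute a Fiedler vector $x$ for $U$.
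2. Split $U$ into nonempty groups $G$ and $H$ minimizing $V(G)+V(H)$.
3. If $V(G)+V(H)<\theta\,V(U)$, order $G$ and $H$ recursively and concatenate the results. Otherwise return $U$ sorted by $x$.

All remaining choices, including ties, are arbitrary. The algorithm of [8] has $\theta=1/2$. Taking $\theta=1$ amounts to omitting the test, because $x$ is not constant.

### 3.2 A Split Keeps the Blocks Whole

In the three lemmas below the model is $(\alpha,\delta)$-simple, $U$ is a union of at least two blocks, and $N=|U|$. Every block thus has at least $\alpha N$ rows. We scale Fiedler vectors so that $\max_i|x_i|=1$, which does not affect the algorithm.

**Lemma 1.** *Suppose that $|s_{ij}-\mu_{ij}|\le\varepsilon<\alpha\delta$ for all $i\neq j$. Then any two coordinates of a Fiedler vector for $U$ that belong to the same block differ by at most $4\varepsilon/(\alpha\delta-\varepsilon)$.*

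*Proof.* Fix a block $B\subset U$. Write $\mu_j$ for the common value of $\mu_{ij}$ over $i\in B$. Let $d=\sum_{j\in U}\mu_j$, and let $\bar\mu$ be the mean of $\mu_j$ over $j\in U\setminus B$. By (i) and (ii), $d\ge N(\bar\mu+\alpha\delta)$. Using the centered indicator of $B$ as a test vector gives

$$\lambda\le\frac{N}{|B|(N-|B|)}\sum_{i\in B,\ j\in U\setminus B}s_{ij}\le N(\bar\mu+\varepsilon).$$

Hence $d-\lambda\ge N(\alpha\delta-\varepsilon)$.

For $i\in B$, replace $s_{ij}$ by $\mu_j$ in the equation $\lambda x_i=\sum_j s_{ij}(x_i-x_j)$. Each term changes by at most $2\varepsilon$, so

$$\Big|(d-\lambda)x_i-\sum_{j\in U}\mu_jx_j\Big|\le2\varepsilon N .$$

The sum does not depend on $i$. Therefore $(d-\lambda)|x_i-x_{i'}|\le4\varepsilon N$ for all $i,i'\in B$. ∎

Put $\eta=\alpha^2/4$. Call a vector $x$ *flat* if it has sum zero, $\max_i|x_i|=1$, and its coordinates within each block differ by at most $\eta$.

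For $G\subseteq U$ let $P(G)=\sum_{i\in G}x_i$ and $Q(G)=|G|(N-|G|)$. Since $x$ has sum zero, every split $(G,H)$ satisfies

$$V(U)-V(G)-V(H)=\frac{P(G)^2}{|G|}+\frac{P(G)^2}{|H|}=N\,\frac{P(G)^2}{Q(G)}.\tag{1}$$

So an optimal split maximizes $|P(G)|/\sqrt{Q(G)}$. Denote the maximum by $\gamma$.

**Lemma 2.** *If $x$ is flat, then $\gamma^2>\alpha/2$, and no optimal split cuts a block.*

*Proof.* A block $B$ containing a coordinate $\pm1$ has $|P(B)|\ge(1-\eta)|B|$ and $Q(B)\le|B|N$. Thus $\gamma^2\ge(1-\eta)^2\alpha>\alpha/2$.

Now suppose that an optimal group $G$ contains $a\ge1$ rows of some block $B$ and omits $b\ge1$ of them. Move the whole block to one side at random: let $G'=G\cup B$ with probability $a/|B|$, and $G'=G\setminus B$ otherwise. The size of $G'$ has mean $|G|$ and variance $ab$, so

$$E[Q(G')]=Q(G)-ab .$$

Also $E[P(G')]=P(G)+\Delta$, where $\Delta$ is $ab/|B|$ times the difference between the means of $x$ on $B\setminus G$ and on $B\cap G$. In particular $|\Delta|\le ab\eta/(\alpha N)$.

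The inequality $P^2\le\gamma^2Q$ holds for all subsets of $U$, including $\emptyset$ and $U$, and it is an equality for $G$. Hence

$$(P(G)+\Delta)^2\le E[P(G')^2]\le\gamma^2E[Q(G')]=P(G)^2-\gamma^2ab .$$

Expanding the square and using $|P(G)|=\gamma\sqrt{Q(G)}\le\gamma N/2$, we get

$$\gamma^2ab\le2|P(G)|\,|\Delta|\le\gamma\,ab\,\eta/\alpha .$$

So $\gamma\le\alpha/4$, which contradicts $\gamma^2>\alpha/2$. ∎

### 3.3 Correctness of the Recursion

Lemmas 1 and 2 suffice when the test in Step 3 is relaxed or omitted. The next lemma is needed only to handle the threshold $1/2$.

**Lemma 3.** *Let $x$ be flat. Suppose that $U$ is partitioned into two or three nonempty unions of blocks, on each of which $x$ is within $\eta$ of a constant. Then an optimal split has $V(G)+V(H)<V(U)/2$.*

*Proof.* Let $W\le\eta^2N$ be the sum of $V$ over the parts, and write $V(U)=W+T$. By (1) and Lemma 2, $V(U)>\alpha N/2$, so $T\ge\alpha N/4$. It suffices to find a split of cost $W+r$ with $2r\le T/(1+\alpha^2)$. Indeed, then $T-2r\ge\alpha^2T/2\ge\alpha^3N/8>W$, which says that $W+r<V(U)/2$.

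With two parts, splitting them apart gives $r=0$. With three, list the parts in order of their means. Let their sizes be $N_1,N_2,N_3$, and let $u,v\ge0$ be the gaps between successive means. Splitting off the last part or the first part gives, respectively,

$$r_1=\frac{N_1N_2}{N_1+N_2}u^2,\qquad r_2=\frac{N_2N_3}{N_2+N_3}v^2 .$$

Since $(u+v)^2\ge u^2+v^2$,

$$T=\frac{N_1N_2u^2+N_2N_3v^2+N_1N_3(u+v)^2}{N}\ge\Big(1+\frac{N_1N_3}{N_2N}\Big)(r_1+r_2)\ge(1+\alpha^2)(r_1+r_2).$$

Take $r=\min(r_1,r_2)$. ∎

**Theorem 1.** *Let $A$ be drawn from an $(\alpha,\delta)$-simple model with $k$ row blocks, and put $c=\alpha^6\delta^2/200$. Assume that either*

*(a) $\theta\ge1-\alpha/2$ (for example, $\theta=1$) and $k$ is arbitrary, or*

*(b) $\theta=1/2$ and $k\le4$.*

*Then the algorithm orders the rows correctly with probability at least $1-m^2e^{-cn}$. If the same hypotheses hold for the columns, both orderings are correct with probability at least $1-m^2e^{-cn}-n^2e^{-cm}$.*

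*Proof.* Let $\varepsilon=\alpha^3\delta/20$. Hoeffding's inequality [9] states that the mean of $n$ independent variables in $[0,1]$ deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2n}$. Each $s_{ij}$ with $i\ne j$ is such a mean. So, with probability at least $1-m^2e^{-cn}$, we have $|s_{ij}-\mu_{ij}|\le\varepsilon$ for all $i\ne j$. Assume this event. Since $4\varepsilon/(\alpha\delta-\varepsilon)\le\eta$, Lemma 1 shows that every Fiedler vector for every union of two or more blocks is flat.

We show by induction on the number of blocks that every union $U$ of blocks is ordered correctly. For one block there is nothing to prove. Otherwise $G$ and $H$ are unions of fewer blocks by Lemma 2, so we are done whenever Step 3 recurses.

In case (a) it always does. Indeed, $V(U)=\sum_i x_i^2\le N$, so (1) and Lemma 2 give

$$V(G)+V(H)=V(U)-N\gamma^2<(1-\alpha/2)V(U).$$

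In case (b), Lemma 3 shows that it recurses if $U$ has two or three blocks. If $U$ has four, consider the closed interval spanned by the coordinates of each block. If two of these intervals share a point, then $x$ is within $\eta$ of that point on both blocks, and Lemma 3 applies with these two blocks as one part. If the intervals are pairwise disjoint, then sorting by $x$ is itself correct.

The statement about both orderings follows by transposition and a union bound. ∎

For two blocks, Lemma 1 is the only lemma needed to justify sorting without recursion. The coordinates of a flat vector span an interval of length at least $1>2\eta$, so the intervals of the two blocks are disjoint.

For fixed $\alpha$ and $\delta$, the failure probability tends to zero as the matrix grows, provided that $\log m=o(n)$ and $\log n=o(m)$. Some condition on the shape of $A$ is implicit in [8]. If $n$ and the probabilities $p_{ih}\in(0,1)$ stay fixed while $m$ grows, every block eventually contains copies of every possible row, and these cannot be told apart.

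## 4 Evaluation of the Stopping Rule

We now show that the number four in Theorem 1(b) cannot be increased. For a positive integer $t$, take a block-diagonal matrix with five tiles of ones and zeros elsewhere. The table gives their dimensions, together with a vector $z$ that is constant on blocks.

| | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $B_5$ |
|---|---|---|---|---|---|
| number of rows, divided by $t$ | 1 | 15 | 50 | 50 | 110 |
| $w$ = number of columns, divided by $t$ | 30 | 26 | 1 | 1 | 46 |
| $z$ | −30 | −6 | −1 | −1 | 2 |

Here $m=226t$ and $n=104t$. We use Hamming similarity and write $w_i$ for the value of $w$ on the block of row $i$. Then $s_{ij}=\mu_{ij}$ equals 1 within blocks and $1-(w_i+w_j)/104$ between blocks. The model is $(1/226,1/52)$-simple for both rows and columns.

**Proposition 1.** *On this matrix the algorithm with $\theta=1/2$ makes no recursive call and leaves all rows of $B_3\cup B_4$ tied. If ties are broken uniformly at random, the row ordering is correct with probability $2/\binom{100t}{50t}$.*

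*Proof.* By Lemma 1 with $\varepsilon=0$, every Fiedler vector is constant on blocks. For a vector $y$ that is constant on blocks and has sum zero,

$$y^TLy=\Big(m-\frac1{104}\sum_iw_i\Big)y^Ty-\frac m{104}\sum_iw_iy_i^2 .$$

The table gives $w_i=31+30/z_i$ and $\sum_iz_i=0$. So the Fiedler vectors are the nonzero $y$ of this kind that maximize $\big(\sum_iy_i^2/z_i\big)/y^Ty$.

Let $Y=\sum_{i\in B_5}y_i=-\sum_{i\notin B_5}y_i$. Since $\sum_{i\notin B_5}|z_i|=220t$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in B_5}\frac{y_i^2}{z_i}=\frac{Y^2}{220t}\le\sum_{i\notin B_5}\frac{y_i^2}{|z_i|}.$$

Thus $\sum_iy_i^2/z_i\le0$, with equality exactly for multiples of $z$. Hence $z$ is the Fiedler vector, up to scale.

An optimal split occurs at a breakpoint of the sorted coordinates, since otherwise exchanging two rows would increase $|P|$ and preserve $Q$. It also keeps equal coordinates together. To see this, apply Lemma 2, whose proof uses only flatness and block sizes, to $z/30$ with $B_3\cup B_4$ regarded as one block.

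This leaves the splits after $B_1$, after $B_2$, and before $B_5$. By (1), they reduce $V(U)=1980t$ by

$$904\,t,\qquad\frac{6780}{7}\,t,\qquad\frac{24860}{29}\,t,$$

respectively. All three are less than $990t$, so the algorithm stops and sorts by $z$. Of the $\binom{100t}{50t}$ interleavings of $B_3$ and $B_4$, exactly two keep both blocks consecutive. ∎

## 5 Related Work

The model, the algorithm, and the statement are due to Gionis, Mannila, and Seppänen [8]. So is the plan of treating the similarities as sums of independent trials and then applying a deterministic lemma. Tatti and Vreeken [11] study the complementary task of finding optimal tiles in data that is already ordered. Atkins, Boman, and Hendrickson [1] sort by a Fiedler vector and recurse on ties to solve the noiseless seriation problem.

The closest recovery results we know are those of Balakrishnan et al. [2] and of Lei, Li, and Lou [10] for recursive Laplacian bisection; see also the recent work of Chen et al. [4]. In these models the blocks are arranged in a tree, and the ideal Fiedler vector identifies its top split. The proofs in [2, 10] bound the entrywise distance of the observed vector from the ideal one. In [10] this uses the eigenstructure of the expected Laplacian, the Davis–Kahan theorem, and a row-wise perturbation bound for a larger eigenspace. A simple tiling model need have no such tree and no preferred first split.

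The ingredients of Lemma 1 are known. Von Luxburg, Belkin, and Bousquet [12] showed the importance, for unnormalized Laplacians, of keeping the eigenvalue away from the degrees. The eigenvector equation in the form $(D-\lambda I)x=Sx$, with $D$ the degree matrix, is central to the two-block analyses of Deng, Ling, and Strohmer [5] and Bhaskara et al. [3]. They combine it with eigengap estimates and leave-one-out arguments. These works and [10] reach sparse random graphs, which our argument does not. In the present model each single similarity concentrates, and this is why the equation alone suffices.

That optimal groups on a line are separated by a breakpoint goes back to Fisher [7]. Lemma 2 is in the spirit of the convexity argument of Fayyad and Irani [6], by which an optimal decision-tree cut does not fall inside a run of examples of one class. Here the run is only approximately constant, and the variance term $ab$ absorbs the error.

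## 6 Concluding Remarks

In a simple tiling model, spectral ordering works for two reasons. The Fiedler value lies well below the degrees, which makes every Fiedler vector nearly constant on blocks. A least-squares split then keeps each block whole. Which blocks are separated first does not matter.

On the event that the similarities concentrate, the algorithm can fail only by stopping too early. The original stopping test is safe for up to four blocks and can fail for five. Omitting it gives a correct ordering with high probability for any number of blocks, without knowledge of $k$, $\alpha$, or $\delta$.
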